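# Blending MPC & Value Functions Is Doubly Robust: Horizon-Free KL-Regularized Reinforcement Learning with a Biased Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-Predictive Control (MPC) with a biased model is often combined with an approximate value function. The usual guarantees add the two errors, so they do not explain why the combination should beat its better component. We show that in KL-regularized control, with exact planning in the model, the loss of a tuned blend is governed by the *product* of the two errors. The resulting bound is minimax optimal up to a constant, and can beat both components by the square root of the effective horizon.

We then turn this into a learning guarantee. Consider episodes of length $T$ with known costs totalling at most one, temperature $\tau\le1$, and a model whose squared Hellinger error is $O(1/T)$ per step. Suppose that at each stage, one of $N$ candidates approximates the optimal state value within a small $\epsilon\gtrsim1/T$. Then $\tilde O_\tau(\epsilon^{-2}\log N)$ real episodes give regularized loss $O(\epsilon/\tau)$. This count does not depend on the horizon or on the numbers of states and actions, and it needs no resets, coverage assumption or Bellman completeness. Neither the model nor the candidates allow such a guarantee alone. The hidden factor is exponential in $\tilde O(1/\tau)$, and exponential dependence is unavoidable.

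## 1 Introduction

Model-free Reinforcement Learning (RL) obtains decisions by comparing value estimates. When a task consists of many small decisions, each comparison is a new opportunity for estimation error to do harm. MPC instead compares actions by simulating their consequences. Its weakness is that a small, persistent model bias accumulates over a long rollout.

Bhardwaj, Choudhury and Boots (2021) proposed mixing the two estimates at every step of a rollout with a weight $\lambda$. Intermediate weights worked best in their experiments. Their theorem, however, concerns planning with a terminal value only, and bounds the loss by a sum of model and value errors. Related analyses of lookahead are also first order in the value error (Efroni et al., 2018; Lowrey et al., 2019; Farshidian et al., 2019; Cheng et al., 2021). This leaves a basic question: can a biased model and an inexact value function together achieve something that is impossible with either alone?

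One option is to remove the model bias altogether. Operator splitting and its successors do so by querying the true Bellman operator at every state (Rakhsha et al., 2022; 2024; De La Vega and Farahmand, 2026). Feng et al. (2019) study how an approximate model affects tabular sample complexity. We are interested in problems with too many states for either approach.

Our starting point is that regularization makes the loss quadratic in the errors. This is known to give fast statistical rates (Tiapkin et al., 2023; Liu, 2026), as curvature does in linear-quadratic control (Mania et al., 2019). It also changes the value of blending. Informally, trusting a model with per-step error $\alpha$ for $h$ steps, and then a value function with error $\epsilon$, costs $(h\alpha+\epsilon)^2/h$ per step. The minimum is of order $\alpha\epsilon$. Product bounds are familiar from doubly robust policy evaluation (Jiang and Li, 2016), where the factors are errors in importance weights and values. Here the product bounds the loss of a controller.

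The contributions are:

**1.** A product bound for $\lambda$-blending in KL-regularized MDPs, with a matching lower bound. We also give a state-adaptive $\lambda$ that needs no knowledge of the model error, and a version for unregularized problems under a curvature condition.

**2.** An online algorithm that combines a biased model with an approximately realizable class of state values. For bounded total cost and per-step model error $O(1/T)$, its sample complexity is independent of the horizon $T$.

**3.** Lower bounds showing that this guarantee needs both ingredients.

These results concern information and real samples. Computation in the model is unrestricted.

## 2 Preliminaries

### 2.1 KL-Regularized Reinforcement Learning

An MDP has Borel state and action spaces, costs $c\in[0,1]$, transitions $P$ and discount $\gamma$. All functions are measurable. We write $H=1/(1-\gamma)$ and $Pf(s,a)=\mathbb E[f(s')\mid s,a]$. Given a prior policy $\pi_0$ and a temperature $\tau>0$, the value of a policy is

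$$V^\pi(s)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big[c(s_t,a_t)+\tau\,\mathrm{KL}(\pi\|\pi_0)(s_t)\big].$$

This type of objective underlies path integral MPC (Williams et al., 2017). For bounded $Q$, define

$$\operatorname{smin}Q(s)=-\tau\log\mathbb E_{a\sim\pi_0}e^{-Q(s,a)/\tau}.$$

The *Gibbs policy* of $Q$ is $\pi\propto\pi_0e^{-Q/\tau}$. The optimal values satisfy $Q^*=c+\gamma PV^*$ and $V^*=\operatorname{smin}Q^*$, and $\pi^*$ is the Gibbs policy of $Q^*$. Telescoping gives the standard formula for the loss:

$$L(\pi):=V^\pi(s_0)-V^*(s_0)=\mathbb E_\pi\sum_t\gamma^t\,\tau\,\mathrm{KL}(\pi\|\pi^*)(s_t).\tag{1}$$

The squared Hellinger distance is $D^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. It is at most $\mathrm{KL}(p\|q)$ and at most $\|p-q\|_1$.

### 2.2 Blended Model-Predictive Control

The controller has a model $(\hat c,\hat P)$ with $\hat c\in[0,1]$, and a value estimate $\hat Q\in[0,H]$. We study the regularized, closed-loop, untruncated form of the recursion of Bhardwaj et al.:

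$$Q=(1-\lambda)\hat Q+\lambda(\hat c+\gamma\hat PV),\qquad V=\operatorname{smin}Q.\tag{2}$$

The weight $\lambda\in[0,1]$ may depend on $(s,a)$. By contraction, (2) has a unique bounded solution, which lies in $[0,H]$. The blended controller $\hat\pi$ is its Gibbs policy.

## 3 Mitigating Two Errors at Once

### 3.1 The Product Bound

Define the model error and the blended error by

$$g=\hat c-c+\gamma(\hat P-P)V,\qquad \xi=(1-\lambda)(\hat Q-Q^*)+\lambda g.$$

Call the inputs *$(\alpha,\epsilon)$-accurate* if, at every state-action pair,

$$|\hat c-c|+\tfrac H2\|\hat P-P\|_1\le\alpha,\qquad|\hat Q-Q^*|\le\epsilon.$$

In that case $|g|\le\alpha$.

**Theorem 3.1** (Proof in Appendix A.2). *If $|\xi|\le(1-\gamma\lambda)\tau/2$ everywhere, then*

$$L(\hat\pi)\le\frac1\tau\,\mathbb E_{\hat\pi}\sum_t\gamma^t\frac{\xi(s_t,a_t)^2}{1-\gamma\lambda(s_t,a_t)}.\tag{3}$$

*For any $(\alpha,\epsilon)$-accurate inputs with $\epsilon>0$, the choice $\lambda=\max\{0,1-\alpha/\epsilon\}$ gives $L(\hat\pi)\le16\,\mathcal R(\alpha,\epsilon)$, where*

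$$\mathcal R(\alpha,\epsilon)=H\min\{\alpha,\epsilon\}\,\min\Big\{1,\frac\epsilon\tau,\frac{\alpha H}\tau\Big\}.$$

Theorem 5.1 gives a matching lower bound. In the regime $\alpha\le\epsilon\le\alpha H\le\tau\le1/2$, with $\gamma\ge1/2$, the minimax losses are therefore of the following orders.

| Information used | Loss |
|---|---|
| Value estimate only | $H\epsilon^2/\tau$ |
| Model only | $H^2\alpha^2/\tau$ |
| Both | $H\alpha\epsilon/\tau$ |

At $\epsilon=\alpha\sqrt H$, the blend improves on both alternatives by a factor $\sqrt H$. As $\tau\to0$, the rate becomes $H\min\{\alpha,\epsilon\}$, which the better component already achieves. A worst-case analysis that ignores curvature therefore cannot detect the gain.

### 3.2 Adapting the Weight to the State

Bhardwaj et al. ask whether uncertainty estimates can be used to vary $\lambda$ across states. A confidence interval for the value estimate is enough. Given widths $\epsilon(s,a)$, solve

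$$Q=\operatorname{clip}_{[\hat Q-\epsilon,\ \hat Q+\epsilon]}(\hat c+\gamma\hat PV),\qquad V=\operatorname{smin}Q.\tag{4}$$

This is again a contraction. Its solution satisfies (2) with $\lambda=\min\{1,\epsilon/|\hat c+\gamma\hat PV-\hat Q|\}$.

**Theorem 3.2** (Proof in Appendix A.2). *If $|\hat Q-Q^*|\le\epsilon(s,a)\le\tau/4$ everywhere, the Gibbs policy of (4) satisfies*

$$L(\hat\pi)\le\frac4\tau\,\mathbb E_{\hat\pi}\sum_t\gamma^t\,\epsilon(s_t,a_t)\,|g(s_t,a_t)|.$$

The bound charges the controller only at visited pairs where the value is uncertain *and* the model is wrong.

### 3.3 Curvature in Place of Regularization

For this subsection only, remove the regularizer. Replace $\operatorname{smin}$ by $\min$, assume that minima are attained, and let $\hat\pi$ be greedy.

**Theorem 3.3** (Proof in Appendix A.3). *Let $\lambda$ be constant, and write $a^*=\pi^*(s)$. Suppose that a function $d\ge0$ and constants $\tau>0$, $\beta\ge0$ satisfy, for all $(s,a)$,*

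$$\begin{gathered}Q^*(s,a)-V^*(s)\ge\tau\, d(s,a)^2,\qquad D\big(P(\cdot|s,a),P(\cdot|s,a^*)\big)\le d(s,a),\\ |\xi(s,a)-\xi(s,a^*)|\le\beta\, d(s,a).\end{gathered}$$

*If $\|\xi\|_\infty\le(1-\gamma\lambda)\tau/36$, then*

$$L(\hat\pi)\le\frac{18H}\tau\Big(\frac{\|\xi\|_\infty^2}{1-\gamma\lambda}+\beta^2\Big).$$

For example, the first two conditions hold with $d\propto\|a-a^*\|$ when $Q^*$ is strongly convex in the action and the dynamics are Lipschitz in the action with additive nondegenerate Gaussian noise. For $\alpha\le\epsilon\le\tau/72$, the tuned weight gives $18H(4\alpha\epsilon+\beta^2)/\tau$.

## 4 The Checkpoint Algorithm

We now learn the value function from real episodes. An episode has stages $t=0,\dots,T-1$, a fixed initial distribution and no discounting. Losses are averaged over the initial state, and policies may depend on the history. We assume the following.

- **(A1)** Costs are known and nonnegative, $\sum_t\|c_t\|_\infty\le1$, and $\tau\le1$.
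- **(A2)** The model satisfies $D^2(\hat P_t(\cdot|s,a),P_t(\cdot|s,a))\le K/T$ everywhere. We set $\kappa=\sqrt{K(1+K)}$.
- **(A3)** For each $t$, we know a class $\mathcal F_t$ of at most $N$ functions from states to $[0,1]$. One of them is within $\epsilon$ of $V_t^*$ in the supremum norm.

Assumption (A2) describes a fixed physical bias at any control frequency. Consider

$$s'=s+b(s)/T+\big(B(s)a+\sigma\zeta\big)/\sqrt T,\qquad\zeta\sim\mathcal N(0,I),$$

with a Gaussian prior on $a$. If the model has the correct $B$ and $\sigma>0$ but uses a drift $\hat b$, then (A2) holds with $K=\sup\|\hat b-b\|^2/(2\sigma^2)$. No smoothness is required, and $K$ need not be small.

To reduce how much must be learned, we concentrate the blending at *checkpoints* $t=h,2h,\dots<T$, for an integer $h\le T$. At the level of state values, the weight is $\lambda=0$ at checkpoints and $\lambda=1$ elsewhere. Given one candidate $f_t\in\mathcal F_t$ per checkpoint, set $U_T=0$ and

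$$Q_t=c_t+\hat P_tU_{t+1},\qquad V_t=\operatorname{smin}Q_t,\qquad U_t=\begin{cases}f_t&\text{at checkpoints,}\\V_t&\text{otherwise.}\end{cases}\tag{5}$$

Let $\pi_f$ be the Gibbs policy of $(Q_t)$, and let $m=T/h$.

**Theorem 4.1** (Proof in Appendix A.4). *Assume (A1) and (A2). Suppose $\|f_t-V_t^*\|_\infty\le\epsilon$ at the checkpoints and $m\epsilon^2+\kappa^2/m\le\tau^2/1000$. Then, from every stage and state,*

$$L(\pi_f)\le\frac1\tau\Big(3m\epsilon^2+\frac{70\kappa^2}m\Big).$$

The bound does not involve $T$. The model thus turns the value classes into a class $\Pi=\{\pi_f\}$ of at most $N^m$ policies, one of which is nearly optimal.

It remains to find a good policy using $\Pi$. Importance sampling from a fixed random policy has a classical guarantee exponential in $T$ (Kearns et al., 1999). We instead enlarge the range of policies that can be evaluated over a logarithmic number of rounds. For any policy $\pi$, define the likelihood ratio and its running maximum,

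$$\rho_t^\pi=\prod_{i<t}\frac{d\pi}{d\pi_0}(a_i\mid\text{history}),\qquad\bar\rho_t^\pi=\max_{i\le t}\rho_i^\pi.$$

Both can be computed along any trajectory without knowing $P$.

> **Algorithm 1: Checkpoint blending**
>
> **Parameters:** $h=\lceil T\epsilon/\kappa\rceil$, $\delta=\kappa\epsilon/\tau$, $j=\lceil\log_2(64/\tau)\rceil$, $M=4e^{(2+7j)/\tau}$, $M'=e^{2/\tau}M$, $R=\lceil\log_4(2/\delta)\rceil$, $\Lambda=\lceil R\log M'\rceil$, and the batch size $n$ in (13).
>
> Initialize $\mu\leftarrow\pi_0$. Repeat $R$ times:
>
> 1. **Collect $n$ real episodes.** In each, draw $\ell$ uniformly from $\{0,\dots,\Lambda\}$. Follow $\mu$ until $\rho_t^\mu\ge e^\ell$, and then follow $\pi_0$. Let $\rho^{\rm mix}$ be the density of this mixture relative to the episode law of $\pi_0$.
> 2. **Form candidates.** For each $\pi\in\Pi$, let $\pi[\mu]$ follow $\pi$ until $\rho_t^\pi>M\bar\rho_t^\mu$, and then follow $\pi_0$.
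> 3. **Update.** Replace $\mu$ by the candidate $\nu$ that minimizes the sample mean of
> $$X_\nu=\frac{\rho_T^\nu}{\rho^{\rm mix}}\Big(\sum_tc_t+\tau\log\rho_T^\nu\Big).$$
>
> **Return** $\mu$.

Step 1 mixes over levels of the likelihood ratio. Mixing over switching times would cost a factor $T$. This way of tracking a running maximum comes from game-theoretic probability (Dawid et al., 2011).

**Theorem 4.2** (Proof in Appendix A.5). *Assume (A1)–(A3), $\kappa/T\le\epsilon\le\kappa$ and $0<\kappa\epsilon\le\tau^2/3000$. With probability at least $1-p$, Algorithm 1 returns a policy with*

$$L(\mu)\le430\,\frac{\kappa\epsilon}\tau.$$

*For an absolute constant $C$, the number of real episodes is at most*

$$\Big(\frac2\tau\Big)^{C/\tau}\,\frac{\log(2N/p)}{\epsilon^2}\,\log^5\frac2\epsilon.$$

At a fixed temperature, this is, up to logarithms, the cost of estimating $N$ bounded means to accuracy $\epsilon$. Only $V^*$ has to be approximated. Nothing is assumed about action values, the values of other policies, or the form of the model error beyond (A2).

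## 5 Analysis of Hard Instances

The proofs for this section are in Appendix A.6.

**O1.** *No other use of the same model and value estimate improves on blending by more than a constant.*

**Theorem 5.1.** *In the setting of Section 3.1, let $\gamma\ge1/2$ and $0<\min\{\alpha,\epsilon\}\le1/2$. For every possibly randomized rule mapping $(\hat c,\hat P,\hat Q)$ to a Markov policy, there is a two-action MDP with $(\alpha,\epsilon)$-accurate inputs on which $\mathbb EL\ge\mathcal R(\alpha,\epsilon)/160$.*

Taking $\alpha=\infty$ or $\epsilon=\infty$ gives the first two rows of the table in Section 3.1.

**O2.** *Real data cannot replace either ingredient in large state spaces.*

**Theorem 5.2.** *Let $T\ge4$ and $\tau\le1$, and fix a learner that uses $n$ episodes. In each case below, there is a finite MDP satisfying (A1) with the stated property. Here $c_0>0$ is an absolute constant.*

*(a) For any $0<K\le1$ and $\epsilon\ge\sqrt K/T$, assumptions (A2) and (A3) hold with $N=1$, and*

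$$\mathbb EL\ge c_0\sqrt K\,\min\{1,\ \epsilon/\tau,\ \sqrt K/\tau\}.$$

*(b) The learner knows $V^*$ exactly but has no model, and $\mathbb EL\ge c_0$.*

*(c) Provided $N=\lfloor e^{1/(20\tau)}\rfloor\ge8\max\{n,1\}$, assumptions (A2) and (A3) hold with $K=1$ and $\epsilon=0$, and $\mathbb EL\ge1/10$.*

In (a) and (b), the state space grows with $n$. Part (a) shows that, for $K\le1$, the loss in Theorem 4.2 is optimal up to a constant among guarantees independent of the state space. With $\epsilon=1$, it also shows that the model alone leaves a constant loss. Part (c) shows that the sample complexity must be exponential in $1/\tau$.

## 6 Conclusion

In KL-regularized control, a biased model and an inexact value function are provably more useful together than apart. Blending attains the optimal product of their errors, and under (A1)–(A3) it removes the horizon from the number of real episodes.

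The analysis assumes exact closed-loop planning. Algorithm 1 also enumerates its policy class and needs bounds on $K$ and $\epsilon$. We have not analyzed sampled MPPI or the Q-learning update of MPQ($\lambda$). Obtaining the same guarantees for such efficient procedures remains open.

## A Appendix: Proofs

### A.1 Two One-Step Inequalities

For a bounded $Q$ with $V=\operatorname{smin}Q$, write $u=Q-Q^*$ and $v=V-V^*$. Note that $\|v\|_\infty\le\|u\|_\infty$.

**Lemma A.1.** *Fix a state, and let $\pi$ be the Gibbs policy of $Q$. Then $\tau\mathrm{KL}(\pi\|\pi^*)=v-\mathbb E_\pi u$ and $v\le\mathbb E_{\pi^*}u$. If $u\le\tau/2$ for all actions, then for every $w\ge1$,*

$$\tau\mathrm{KL}(\pi\|\pi^*)\le\frac w\tau\big(\mathbb E_\pi u^2-v^2\big).\tag{6}$$

*Proof.* We have $\log(d\pi/d\pi^*)=(v-u)/\tau$. Averaging under $\pi$ and under $\pi^*$ proves the first two claims. The same identity gives $e^{v/\tau}=\mathbb E_\pi e^{u/\tau}$.

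Let $\chi(x)=x+wx^2/\tau$. For $x\le\tau/2$, we have $\tau\chi''(x)=2w\ge\chi'(x)$. Hence $y\mapsto\chi(\tau\log y)$ is convex on $(0,e^{1/2}]$. Jensen's inequality gives $\chi(v)\le\mathbb E_\pi\chi(u)$, which is (6). ∎

The negative term $-v^2$ is what lets errors cancel along a trajectory. The next inequality is standard in second-order analyses (see, e.g., Wang et al., 2024).

**Lemma A.2.** *If $f$ takes values in an interval of length $r$, then*

$$|\mathbb E_qf-\mathbb E_pf|\le2D(p,q)\sqrt{\operatorname{Var}_pf}+rD^2(p,q).$$

*Proof.* Integrate $f-\mathbb E_pf$ against $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Apply Cauchy–Schwarz to the first term. ∎

### A.2 Bounds on the Loss of the Blended Controller

**Proof of Theorem 3.1.** Subtracting the Bellman equation from (2) gives

$$u=\xi+\gamma\lambda Pv.$$

Suppose $|\xi|\le(1-\gamma\lambda)z$ everywhere. Then $|u|-z\le\gamma\lambda(\|u\|_\infty-z)$, so $\|u\|_\infty\le z$. Convexity of the square gives

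$$u^2\le\gamma\lambda(Pv)^2+\frac{\xi^2}{1-\gamma\lambda}\le\gamma P(v^2)+\frac{\xi^2}{1-\gamma\lambda}.\tag{7}$$

For $z\le\tau/2$, substitute (6) with $w=1$ and (7) into (1). The terms $\gamma^t[\gamma v(s_{t+1})^2-v(s_t)^2]$ sum to $-v(s_0)^2\le0$. This proves (3).

Now let $\lambda$ be constant and $z=\|\xi\|_\infty/(1-\gamma\lambda)$, of any size. The identity in Lemma A.1 gives

$$L=v(s_0)+\mathbb E\sum_t\gamma^t\big[\gamma(1-\lambda)Pv-\xi\big]\le z+H\gamma(1-\lambda)z+H\|\xi\|_\infty=2H\|\xi\|_\infty.$$

Together with (3), this yields $L\le2H\|\xi\|_\infty\min\{1,2z/\tau\}$.

The stated $\lambda$ has $\|\xi\|_\infty\le2\min\{\alpha,\epsilon\}$. Since $1-\gamma\lambda\ge\max\{1-\lambda,1/H\}$, it also has $z\le2\min\{\epsilon,\alpha H\}$. The second claim follows. ∎

**Proof of Theorem 3.2.** The clipping interval contains $Q^*$. Hence $|u|\le2\epsilon\le\tau/2$, and $u=\theta(g+\gamma Pv)$ for some $\theta(s,a)\in[0,1]$. Therefore

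$$u^2\le(\theta\gamma Pv)^2+2u\theta g\le\gamma P(v^2)+4\epsilon|g|.$$

Substitute into (6) and (1), and telescope as before. ∎

### A.3 Bound under Curvature

**Proof of Theorem 3.3.** The recursion for $u$ and inequality (7) are unchanged, and $\|u\|_\infty,\|v\|_\infty\le z:=\tau/36$. Fix $s$, and let $a=\hat\pi(s)$, $A=Q^*(s,a)-V^*(s)$ and $\sigma^2=\operatorname{Var}_{P(\cdot|s,a)}v$.

Greediness gives $v(s)=A+u(s,a)\le u(s,a^*)$. By Lemma A.2 and $d^2\le A/\tau$,

$$A\le\beta d+2\gamma\lambda\sigma d+2zd^2\le(\beta+2\gamma\lambda\sigma)\sqrt{A/\tau}+A/4.$$

Using $(x+2y)^2\le5(x^2+y^2)$, we obtain $A\le9(\beta^2+\gamma\lambda\sigma^2)/\tau$.

Next, $v(s)^2-u(s,a)^2\le2Az$. The first inequality in (7) therefore gives

$$\gamma\lambda\sigma^2\le\gamma P(v^2)-v(s)^2+\frac{\xi^2}{1-\gamma\lambda}+2Az.$$

Since $18z/\tau=1/2$, combining the two bounds gives

$$A\le\frac{18}\tau\Big(\gamma P(v^2)-v(s)^2+\frac{\xi^2}{1-\gamma\lambda}+\beta^2\Big).$$

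The unregularized loss is $\mathbb E_{\hat\pi}\sum_t\gamma^tA_t$, and the terms in $v^2$ telescope. ∎

### A.4 Bound on the Loss with Checkpoints

**Proof of Theorem 4.1.** We have $V_t^*\in[0,1]$ and $U_t,Q_t\in[0,2]$. Set

$$k=hK/T,\qquad y_t=U_t-V_t^*,\qquad\sigma_t^2(s,a)=\operatorname{Var}_{P_t(\cdot|s,a)}V_{t+1}^*.$$

The hypothesis implies $k\le\tau^2/1000$ and $\epsilon^2\le\tau^2/1000$.

*Step 1: total variance.* We use a version of the argument of Azar et al. (2013). For a Markov policy $\pi$, let $r_t=\mathbb E_\pi c_t+\tau\mathrm{KL}(\pi\|\pi_0)\ge0$. Optimality gives $V_t^*\le r_t+\mathbb E_\pi P_tV_{t+1}^*$. Since $V^*\in[0,1]$, it follows that $(V_t^*)^2\le2r_t+\mathbb E_\pi(P_tV_{t+1}^*)^2$. Summing along a trajectory from $(t,s)$ gives

$$\mathbb E_\pi\sum_{i\ge t}\sigma_i^2\le2V_t^\pi(s).\tag{8}$$

*Step 2: one model step.* For a function $y$ with $V_{t+1}^*+y\in[0,2]$, define

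$$\Psi_t(y)=\hat P_t(V_{t+1}^*+y)-P_tV_{t+1}^*.$$

This map is monotone, and $u_t=\Psi_t(y_{t+1})$. Write $\Psi_t(y)=P_ty+g$, where $g=(\hat P_t-P_t)(V_{t+1}^*+y)$. Lemma A.2 and (A2) give

$$hg^2\le12k\big(\sigma_t^2+\operatorname{Var}_{P_t}y+K/T\big).$$

Now use $(x+g)^2\le(1+1/h)(x^2+hg^2)$ and $(P_ty)^2=P_t(y^2)-\operatorname{Var}_{P_t}y$. Since $12k\le1$, the variance of $y$ is absorbed:

$$\Psi_t(y)^2\le(1+1/h)\big[P_t(y^2)+12k(\sigma_t^2+K/T)\big].\tag{9}$$

*Step 3: a uniform bound on $u$.* Let $x^+=\max\{x,0\}$. By monotonicity, $u_t\le\Psi_t(y_{t+1}^+)$. Inequality (9) applies to $y_{t+1}^+$ because $V^*+y^+=\max\{V^*,U\}\in[0,2]$.

Away from checkpoints $y_t=v_t$, and Lemma A.1 gives $(v_t^+)^2\le\mathbb E_{\pi^*}(u_t^+)^2$. Iterate (9) along $\pi^*$ until the next checkpoint or stage $T$, where $|y|\le\epsilon$. This takes at most $h$ steps. The first variance is at most $1$, and the later ones have expected sum at most $2$ by (8). Thus

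$$(u_t^+)^2\le e\big[\epsilon^2+12k(3+k)\big]<\tau^2/4.$$

*Step 4: telescoping.* By Step 3, we may apply (6) at stage $t$ with $w_t=(1+1/h)^{t\bmod h}$. Bound $u_t^2$ by (9), and note that $w_t(1+1/h)\le e$.

If $t+1<T$ is not a checkpoint, then $w_t(1+1/h)y_{t+1}^2=w_{t+1}v_{t+1}^2$. This cancels the negative term at the next stage. Each of the at most $m$ checkpoints leaves at most $e\epsilon^2$, and $y_T=0$. By (8) and $V^{\pi_f}\le1+L$,

$$\tau L\le e\,m\epsilon^2+12e\,k(2+2L+K).$$

The loss is finite because $Q_t$ is bounded. Since $24ek\le0.066\tau$ and $k(1+K)=\kappa^2/m$, rearranging proves the theorem. ∎

### A.5 Bound on the Number of Real Episodes

**Proof of Theorem 4.2.** The choice of $h$ gives $\kappa/(2\epsilon)\le m\le\kappa/\epsilon$, so $m\epsilon^2+\kappa^2/m\le3\kappa\epsilon$. By Theorem 4.1, some $\pi^\circ\in\Pi$ has loss at most $\Delta:=143\delta\le1$ from every stage and state. In particular, $V_t^{\pi^\circ}\le2$. Write $\rho^\circ$ for its likelihood ratio.

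Every policy in $\Pi$ has one-step ratio at most $e^{2/\tau}$, since $Q_t\in[0,2]$. Below, divergences between policies refer to their episode laws. Identity (1) holds for history-dependent policies and says that $L(\nu)=\tau\mathrm{KL}(\nu\|\pi^*)$. Hence

$$D^2(\nu,\nu')\le2\big(L(\nu)+L(\nu')\big)/\tau.\tag{10}$$

*Step 1: the ratio of $\pi^\circ$ rarely grows much.* Start at any stage and state. Let $E$ be the event that $\rho^\circ$ later grows by a factor exceeding $e^{5/\tau}$, and let $q$ be its probability under $\pi^\circ$.

Changing measure at the first crossing shows that $E$ has probability at most $e^{-5/\tau}q$ under $\pi_0$. The KL divergence from $\pi_0$ over the rest of the episode is at most $V^{\pi^\circ}/\tau\le2/\tau$. By data processing,

$$2/\tau\ge5q/\tau+(1-q)\log(1-q)\ge4q/\tau.$$

Thus $q\le1/2$. Each crossing overshoots by a factor of at most $e^{2/\tau}$. Restarting at successive crossings shows that growth by more than $e^{7j/\tau}$ has probability at most $2^{-j}\le\tau/64$.

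*Step 2: some candidate improves on $\mu$.* Let $t_1$ be the first time that $\rho_t^\circ>4\rho_t^\mu$, and let $q_1$ be the probability under $\pi^\circ$ that this occurs. Under $\mu$, the probability is at most $q_1/4$. Therefore $D^2(\pi^\circ,\mu)\ge q_1/4$, and (10) gives $q_1\le8(\Delta+L(\mu))/\tau$.

The candidate $\pi^\circ[\mu]$ cannot switch before $t_1$, and at that time $\rho^\circ\le4e^{2/\tau}\bar\rho^\mu$. Switching therefore requires further growth by more than $e^{7j/\tau}$. By Step 1, a switch has probability at most $(\Delta+L(\mu))/8$.

A switch increases the remaining value by at most $1$, since $V^{\pi_0}\le1$ and $V^{\pi^\circ}\ge0$. Hence

$$L(\pi^\circ[\mu])\le\Delta+\big(\Delta+L(\mu)\big)/8.\tag{11}$$

*Step 3: the data cover every candidate.* Each candidate $\nu$ satisfies $\rho_t^\nu\le M'\bar\rho_t^\mu$ for all $t$. By induction over rounds, $\bar x:=M'\bar\rho_T^\mu$ lies in $[1,e^\Lambda]$.

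The density $\rho^{\rm mix}$ is the average over $\ell$ of $\rho^\mu$, stopped on reaching $e^\ell$ or at time $T$. Keeping only the term $\ell=\lfloor\log\bar\rho_T^\mu\rfloor$ gives $\rho^{\rm mix}\ge\bar\rho_T^\mu/(e(\Lambda+1))$. Thus

$$\rho_T^\nu\le\bar x\le Z\rho^{\rm mix},\qquad Z:=e(\Lambda+1)M'.\tag{12}$$

*Step 4: comparing candidates.* The mean of $X_\nu$ is the value of $\nu$. For a total cost $c\in[0,1]$, the function $y\mapsto y^2(c+2\tau\log y)$ has derivative $2y(c+\tau+2\tau\log y)$. On $(0,\sqrt{\bar x}]$, this is at most $\Gamma\sqrt{\bar x}$ in absolute value, where $\Gamma=4+2\Lambda$. Therefore

$$|X_\nu-X_{\nu'}|\le\frac{\Gamma\sqrt{\bar x}}{\rho^{\rm mix}}\Big|\sqrt{\rho_T^\nu}-\sqrt{\rho_T^{\nu'}}\Big|.$$

By (12) and (10), this difference is at most $\Gamma Z$, and its second moment is at most

$$\Gamma^2ZD^2(\nu,\nu')\le2\Gamma^2Z\big(L(\nu)+L(\nu')\big)/\tau.$$

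Condition on the earlier rounds, and take $\nu'=\pi^\circ[\mu]$ and $\iota=\log(2R|\Pi|/p)$. Apply Bernstein's inequality with a union bound over the candidates. With probability at least $1-p/R$, the selected $\nu$ satisfies

$$L(\nu)-L(\nu')\le\sqrt{\frac{4\Gamma^2Z\iota\,(L(\nu)+L(\nu'))}{\tau n}}+\frac{4\Gamma Z\iota}{3n}.$$

The square root is at most $(L(\nu)+L(\nu'))/3+3\Gamma^2Z\iota/(\tau n)$. Hence $L(\nu)\le2L(\nu')+5\Gamma^2Z\iota/(\tau n)$. Set

$$n=\big\lceil15\,\Gamma^2Z\iota/(\tau\delta)\big\rceil.\tag{13}$$

*Step 5: iterating.* By (11), with probability at least $1-p$, every round satisfies

$$L(\mu_{\rm new})\le L(\mu)/4+9\Delta/4+\delta/3.$$

Since $L(\pi_0)\le1$, the final loss is at most $4^{-R}+3\Delta+4\delta/9\le430\delta$.

The algorithm uses $Rn=O(R\Lambda^3M'\iota/(\tau\delta))$ episodes. We have $M'=(2/\tau)^{O(1/\tau)}$, $\log|\Pi|\le m\log N$ and $1/\delta\le m/\delta\le1/\epsilon^2$. The last inequality also gives $R=O(\log(2/\epsilon))$. Substituting these bounds gives the stated count. ∎

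### A.6 Lower Bounds

Call a state a *hub with gap $G$* if it has two actions $b=\pm1$, a uniform prior, and $Q^*(s,b)=\text{const}+\theta bG$ for a sign $\theta$. Suppose $\theta$ is uniform and independent of the action distribution $\pi$ used there. Since binary entropy is at most $\log2$,

$$\mathbb E\,\tau\mathrm{KL}(\pi\|\pi^*)\ge\tau\log\cosh(G/\tau)\ge0.4\,G\min\{1,G/\tau\}.\tag{14}$$

**Proof of Theorem 5.1.** Let $\eta=\min\{\alpha,\epsilon\}$ and $h=\lfloor\min\{\epsilon/\eta,H\}\rfloor\ge1$. The initial state has cost $1/2$. Action $b$ enters a corridor of $h$ states, each with cost $1/2+\theta b\eta$, which leads back to the initial state. Actions inside corridors have no effect, and the prior is uniform.

The initial state is a hub with gap $G=\eta\sum_{i=1}^h\gamma^i\ge\eta h/4$, because $\gamma^H\ge1/4$. By symmetry, its optimal value does not depend on $\theta$.

Give the controller the true transitions, the constant cost $1/2$, and the average of the two possible functions $Q^*$. These inputs do not depend on $\theta$. Their errors are at most $\eta\le\alpha$ and $\eta h\le\epsilon$.

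The discounted number of visits to the hub is $1/(1-\gamma^{h+1})\ge H/(2h)$. Also, $\eta h\ge\min\{\epsilon,\alpha H\}/2$. Substituting (14) into (1) gives an average loss of at least $\mathcal R/160$, so one of the two signs attains this bound. ∎

**Proof of Theorem 5.2.** All three constructions have a uniform prior and two absorbing states, *good* and *bad*. The only cost is at stage $T-1$. It is $0$ in the good state, $1$ in the bad state and $1/2$ elsewhere.

In a *corridor with bias $\eta$*, each step is absorbed with probability $1/T$. An absorption is bad with probability $(1+\eta)/2$. The model uses bias $0$, so its squared Hellinger error is at most $\eta^2/T$.

*(a)* Let $h=\min\{\lfloor T\epsilon/\sqrt K\rfloor,T-2\}$. Use $\lfloor(T-1)/(h+1)\rfloor\ge T/(8h)$ consecutive blocks, followed by idle stages. Each block begins at one of $2\max\{n,1\}$ hubs, drawn uniformly. Every hub of every block has an independent uniform sign $\theta$. Action $b$ enters that hub's corridor of length $h$ with bias $\theta b\sqrt K$.

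By backward induction, the optimal values of hubs do not depend on the signs. Every hub has gap

$$G=\frac{\sqrt K}2\Big(1-(1-1/T)^h\Big)\in\Big[\frac{\sqrt Kh}{4T},\frac{\sqrt Kh}{2T}\Big].$$

Thus $\min\{\epsilon,\sqrt K\}/8\le G\le\epsilon$. The average of $V_t^*$ over the signs is within $G$ of $V_t^*$, so (A3) holds with $N=1$.

A test episode reaches each block with probability at least $1/e$. With probability at least $1/2$, its hub in that block was never visited in training. The sign of such a hub is uniform given the training data and the test history. By (1) and (14),

$$\mathbb EL\ge\frac T{8h}\cdot\frac1{2e}\cdot0.4\,G\min\{1,G/\tau\}.$$

The bounds on $G$ give the claim for some choice of signs.

*(b)* Start at one of $2\max\{n,1\}$ hubs, drawn uniformly, with independent signs. Action $b$ leads directly to the bad state if $\theta b=1$, and otherwise to the good state. Then $V^*$ does not depend on the signs, and $G=1/2$. Apply (14) at the unvisited hubs.

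*(c)* The initial state has $N$ actions, each leading to a corridor of length $T-2$. One uniformly chosen corridor has bias $-1$, and the others have bias $0$. Let $\mathcal F_t$ list the $N$ possible functions $V_t^*$.

The special corridor lowers the expected cost by some $G\ge1/5$. Choosing it deterministically has KL cost $\tau\log N\le1/20$. A policy that chooses it with probability $q$ therefore has loss at least $(1-q)G-1/20$.

Couple the learner with its run on the system in which every corridor is unbiased. The runs agree unless that run tries the special action, which has probability at most $n/N\le1/8$. Thus $\mathbb Eq\le1/8+1/N\le1/4$, and $\mathbb EL\ge1/10$. ∎
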